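\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\mR}{\mathbb R}
\newcommand{\Kinf}{\mathcal K_\infty}
\newcommand{\KL}{\mathcal{KL}}
\newcommand{\ep}{\varepsilon}
\newcommand{\ii}{\mathrm i}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{\Large\bf Global Output Feedback at Critical Growth:\\
a Separation Principle for Lagrangian and Other\\
Unboundedness-Observable Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that velocity measurements are not needed for the global stabilization of a smooth
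Lagrangian system on $\mR^n$, whether or not it is fully actuated. Suppose that a state feedback,
locally Lipschitz uniformly in time, makes a bounded reference motion uniformly globally
asymptotically stable, or input-to-state stable with respect to force disturbances. Then so does a
finite-dimensional feedback of the exactly measured positions, for all initial states of the plant
and of the controller. If the state feedback is also locally exponentially stabilizing, the dynamics
added to it contain no copy of the plant: they consist of two approximate differentiators and one
scalar gain. This follows from a separation principle for systems $y_i^{(p_i)}=f_i$ which are
unboundedness observable and have at most \emph{critical} growth; at order two, this means growth
quadratic in the velocities. For smooth time-invariant control-affine systems of this form and
growth, with an input gain of lower order, unboundedness observability and state-feedback
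stabilizability are together necessary and sufficient for input-to-state stabilization by output
feedback under actuator disturbances. Finally, the growth rate is sharp. For every order $p\ge2$
and every rate that dominates the critical one, we construct a forward complete,
feedback-linearizable system with two outputs which no continuous time-invariant dynamic output
feedback stabilizes globally.
\end{abstract}

\section{Introduction}

Our starting point is the Lagrangian system
\begin{equation}\label{EL}
D(q)\ddot q+C(q,\dot q)\dot q+g(q)=G(q)u+d,\qquad q\in\mR^n ,
\end{equation}
in which $D$ is the positive definite inertia matrix, $C(q,\dot q)\dot q$ collects the Coriolis and
centrifugal forces, $g$ is the potential force and $d$ is an unknown disturbance. The input matrix
$G$ is arbitrary, so the system may be underactuated. The data are smooth. We assume neither
friction nor global bounds on them. Only $q$ is measured.

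Suppose that some feedback of $(q,\dot q)$ makes a bounded motion of \eqref{EL} uniformly globally
asymptotically stable. Is there a feedback of $q$ alone that does the same? As in \cite{Loria}, the
qualifiers ``uniform'' and ``global'' refer to the whole closed-loop state. Thus the controller may
not be initialized according to the state of the plant, and any gain that it adapts must return to
its nominal value.

On compact sets of initial states the answer is affirmative, for uniformly observable systems in
general \cite{TP,AK}. The global question is of a different nature. Mazenc, Praly and Dayawansa
\cite{MPD} showed that $\ddot y=\dot y^{\,l}+u$, $l\ge3$, cannot be stabilized globally from $y$,
because $\dot y$ may escape in finite time while $y$ stays bounded. The property that excludes such
behavior is called unboundedness observability. Global designs are available for triangular systems
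whose growth exponents lie below those of such counterexamples; see \cite{APA}. The Coriolis
forces, being quadratic in the unmeasured variables, lie on the border between the two cases.

For fully actuated systems there are many particular designs. An approximate differentiator, or
``dirty derivative'', gives global set-point control \cite{BN} and, if there is viscous friction,
global tracking \cite{NH}. Lor\'{\i}a \cite{Loria} argues that such filters also suffice for
tracking without friction, even through a chain of integrators. He ends with several open problems,
among them global input-to-state stability and the identification of the structure that would
permit a statement for a larger class of systems. These two motivate the present paper; the
stability theorems of \cite{Loria} are not used. In another line of work, the model-based speed
observer of \cite{AOV} led to global exponential tracking \cite{ROS}, and a hybrid momentum observer
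led to input-to-state stable tracking \cite{FSF}, again for fully actuated systems. All these
results pair a specific control law with a specific estimator. A convergent observer does not by
itself provide a separation principle, since a globally stabilizing law need not tolerate even
small measurement errors \cite{Freeman}.

Among general results, Karafyllis and Kravaris \cite{KK} obtain global stability by time-varying
output feedback, but not uniformly in the initial time. Closest to our work is that of Praly and
Astolfi \cite{PA}, who make the result of \cite{TP} global under the \emph{assumption} that the
norm of the state is detectable. We borrow from \cite{PA,AP} the idea of letting a norm estimator
drive a high-gain filter, as well as the analysis in a rescaled time; the saturation of the estimate
goes back to \cite{EK}. The difficulty is to obtain the norm estimator. Its usual source is
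input-output-to-state stability \cite{KSW}, which Lagrangian systems need not have. Indeed, a
lossless system may run along a closed geodesic of its inertia metric forever, at any speed, with
bounded position and input.

We show that, at critical growth, unboundedness observability alone yields a norm estimator which
also returns to rest. It is a dirty derivative whose bandwidth is tuned by its own residual. The
reason is geometric. If the acceleration is at most quadratic in the speed, fast trajectories have
bounded curvature, so they cannot remain in a very small set. This observation is classical in the
theory of boundary value problems \cite{Hartman}; we turn it into a dissipation inequality valid at
any order. There are three consequences.
\begin{itemize}
\item For unboundedness-observable systems $y_i^{(p_i)}=f_i$ of critical growth, every
input-to-state stabilizing state feedback that is locally Lipschitz, uniformly in time, has an
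input-to-state stabilizing output-feedback implementation (Theorem~\ref{thm:main}). This covers
\eqref{EL} around any bounded feasible motion (Corollary~\ref{cor:EL}).
\item For the time-invariant control-affine systems of Corollary~\ref{cor:iff}, with actuator
disturbances, the conditions are also necessary.
\item Above critical growth the principle is false, even for systems with no finite escape at all
(Theorem~\ref{thm:sharp}). Hence the obstruction of \cite{MPD} is not the only one.
\end{itemize}

Section~\ref{sec:prel} collects definitions and known facts. Section~\ref{sec:crit} treats critical
growth and Section~\ref{sec:super} supercritical growth. Comments and open problems follow in
Section~\ref{sec:disc}, and conclusions in Section~\ref{sec:concl}.

\section{Preliminaries}\label{sec:prel}

\noindent{\bf Notation.} The Euclidean norm is $|\cdot|$, the essential supremum of a signal is
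$\|\cdot\|$, and $\Kinf$, $\KL$ are the usual classes of comparison functions. The function $\tanh$
acts componentwise. Differential inequalities hold almost everywhere. A map $\Phi(t,\xi)$, $t\ge0$,
is called \emph{regular} if it is continuous, locally Lipschitz in $\xi$ uniformly in $t$, and
$\Phi(t,0)\equiv0$. A \emph{dynamic output feedback} is a finite-dimensional system
\begin{equation}\label{gen}
\dot w=F(t,w,y),\qquad u=H(t,w,y),
\end{equation}
and it is regular if $F$ and $H$ are. If $y$ is replaced with the state of the plant we speak of a
dynamic state feedback.

\begin{definition}[Input-to-state stability]
The system $\dot X=\Phi(t,X,d)$ is input-to-state stable (ISS) if there are $\beta\in\KL$ and
$\chi\in\Kinf$ such that, for all $t_\circ\ge0$, all initial states and all bounded measurable $d$,
the solutions exist for all $t\ge t_\circ$ and satisfy
\begin{equation}\label{iss}
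|X(t)|\le\max\big\{\beta(|X(t_\circ)|,t-t_\circ),\ \chi(\|d\|)\big\}.
\end{equation}
\end{definition}
When $d$ is absent this is uniform global asymptotic stability (UGAS). Throughout, $d$ is allowed to
be absent, so Theorem~\ref{thm:main} contains a statement on UGAS.

\begin{definition}[Unboundedness observability \cite{MPD,AS}]
The system $\dot x=\Phi(x,u)$, $y=h(x)$ is unboundedness observable if, for locally essentially
bounded inputs on $[0,\infty)$, every solution with a finite escape time has an unbounded output.
\end{definition}

We use the following known results.

\begin{fact}[\cite{AS}]\label{f:AS}
For $\Phi$ locally Lipschitz and $h$ continuous, unboundedness observability holds if and only if
there are a smooth proper $V\ge0$ and $\sigma_1,\sigma_2\in\Kinf$ such that
$\dot V\le V+\sigma_1(|u|)+\sigma_2(|y|)$.
\end{fact}

\begin{fact}[\cite{Sontag}]\label{f:S}
If a smooth time-invariant control-affine system is globally asymptotically stabilized by a smooth
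feedback that vanishes at the origin, then another such feedback makes it ISS with respect to
disturbances added to the input. Also, a cascade of two estimates of the form \eqref{iss}, each
valid from every initial time, gives an estimate of that form.
\end{fact}

\begin{fact}[\cite{SW}]\label{f:SW}
A system is ISS if there is $\bar\chi\in\Kinf$ with the following two properties. All solutions
satisfy $|X(t)|\le\bar\chi(\max\{|X(t_\circ)|,\|d\|\})$ for $t\ge t_\circ$. For all $r,\ep>0$ there
is $T$ such that $|X(t_\circ)|\le r$ implies $|X(t)|\le\max\{\ep,\bar\chi(\|d\|)\}$ for
$t\ge t_\circ+T$.
\end{fact}
The proof of Fact~\ref{f:SW} consists in constructing a $\KL$ majorant and does not use time
invariance.

\begin{fact}[\cite{Massera}]\label{f:M}
Let $\Phi$ be regular and let the origin of $\dot x=\Phi(t,x)$ be uniformly asymptotically stable.
On some ball $|x|\le r_1$ there is a function $V(t,x)$, locally Lipschitz and with a Lipschitz
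constant in $x$ independent of $t$, such that $\alpha_1(|x|)\le V\le\alpha_2(|x|)$ and
$\dot V\le-\alpha_3(|x|)$, where $\alpha_i\in\Kinf$.
\end{fact}
Under uniform local exponential stability the $\alpha_i$ may be taken linear, with
$\alpha_3(r)=r/2$. It suffices to integrate the norm of the solution over a long enough fixed
horizon.

\begin{fact}[\cite{KZ,Kurzweil}]\label{f:K}
An asymptotically stable equilibrium of a continuous vector field is an isolated zero of index
$\pm1$.
\end{fact}

\begin{fact}[Continuation theorem \cite{Mawhin}]\label{f:Maw}
Let $\mathcal O$ be an open ball and let $\Psi(\theta,Z)$ be continuous on
$\mR\times\overline{\mathcal O}$ and $2\pi$-periodic in $\theta$. Suppose that, for
$\sigma\in(0,1)$, no $2\pi$-periodic solution of $Z'=\sigma\Psi(\theta,Z)$ in
$\overline{\mathcal O}$ meets $\partial\mathcal O$. Suppose also that the mean of $\Psi$ over
$\theta$ has no zero on $\partial\mathcal O$ and has nonzero degree on $\mathcal O$. Then
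$Z'=\Psi(\theta,Z)$ has a $2\pi$-periodic solution in $\overline{\mathcal O}$.
\end{fact}

\section{Systems with critical growth}\label{sec:crit}

\subsection{Problem statement and solution}

Consider the plant with measured output $y\in\mR^n$,
\begin{equation}\label{plant}
y_i^{(p_i)}=f_i(t,x,u,d),\qquad i=1,\dots,n ,
\end{equation}
where $f$ is regular and the state $x$ has components $x_{ij}=y_i^{(j)}$, $0\le j<p_i$. Components
with $p_i=1$ are measured states. The dimensions of $u$ and $d$ are arbitrary. Let
$p=\max_i p_i\ge2$ and
\[
m=(p-1)!,\qquad K=2^{p-1},\qquad s=|(y,u)|,\qquad
N(x)=\Big(1+|y|^{2m}+\sum_i\sum_{1\le j<p_i}x_{ij}^{2m/j}\Big)^{1/2m}.
\]
The smooth function $N$ assigns weight $j$ to the $j$th derivative. If all $p_i=2$ then
$N^2=1+|y|^2+|\dot y|^2$.

\begin{assumption}[Critical growth]\label{a:growth}
There is a continuous nondecreasing function $c\ge1$ such that
\[
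|f_i(t,x,u,d)|\le c(s)\,N^{p_i-1}\big(N+c(|d|)\big),\qquad i=1,\dots,n .
\]
\end{assumption}

\begin{assumption}[Unboundedness observability]\label{a:UO}
There is a $\mathcal C^1$ function $W(t,x)\ge0$, bounded on bounded sets of $x$ and tending to
infinity with $|x|$, both uniformly in $t$, such that $\dot W\le c(s)+c(|d|)$ along \eqref{plant}.
\end{assumption}

\begin{assumption}[State feedback]\label{a:sf}
There is a regular map $k$ such that \eqref{plant} with $u=k(t,x)$ is ISS.
\end{assumption}

For a time-invariant plant, Assumption~\ref{a:UO} is equivalent to unboundedness observability with
input $(u,d)$: take $W=\ln(1+V)$ in Fact~\ref{f:AS} and enlarge $c$.

The problem is to find a regular dynamic output feedback for which the whole closed loop is ISS.
Our controller has two parts. The first is a dirty derivative with a self-tuned bandwidth and
states $\eta\in\mR^n$, $\rho\in\mR$:
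\begin{subequations}\label{mon}
\begin{align}
\dot\eta&=\lambda^K(y-\eta), & \lambda&=\lambda_0+e^{\rho},\\
\dot\rho&=-1+e^{-\rho}\,\Gamma, & \Gamma&=1+\gamma(s)+\lambda^K|\tanh(y-\eta)|^2 .
\end{align}
\end{subequations}
The second is an approximate differentiator of bandwidth $a=a(\lambda)$, followed by the given law:
\begin{subequations}\label{ctrl}
\begin{align}
\dot z_{ij}&=z_{i,j+1}+\binom{p_i}{j+1}a^{j+1}(y_i-z_{i0}),\quad 0\le j<p_i,
& z_{ip_i}&:=\kappa f_i(t,\hat x,u,0),\\
u&=k(t,\hat x), & \hat x&=R(\lambda)\,\psi\big(z/R(\lambda)\big).
\end{align}
\end{subequations}
Here $z=(z_{ij})_{j<p_i}$, $\kappa\in\{0,1\}$, and $\psi$ is a fixed smooth map such that
$\psi(z)=z$ for $|z|\le2$ and $|\psi(z)|\le\min\{|z|,3\}$ for all $z$.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{a:growth}--\ref{a:sf} hold. There are $\lambda_0\ge1$ and smooth nondecreasing
functions $\gamma\ge0$, $R\ge1$ and $a\ge1$, with $\gamma$ vanishing near zero, such that the closed
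loop \eqref{plant}--\eqref{ctrl} with $\kappa=1$ and state $X=(x,z,\eta,\rho)$ is ISS. If, in
addition, the state-feedback loop with $d=0$ is uniformly locally exponentially stable, the same
holds with $\kappa=0$.
\end{theorem}

\begin{remark}
The controller is regular and has $\dim x+n+1$ states. It is smooth, or time-invariant, whenever $f$
and $k$ are. Since $u$ takes values in the range of $k(t,\cdot)$, any input constraint met by the
state feedback is preserved. For $\kappa=1$ the $z$-equation is a high-gain observer. For $\kappa=0$
the filters contain no model of the plant, and the design is observer-less in this sense.
\end{remark}

\subsection{Proof of Theorem \ref{thm:main}}

The proof has four steps. Lemma~\ref{l:norm}, which is the main one, shows that $\lambda$ estimates
the norm of the state whatever the input. Lemma~\ref{l:margin} gives the measurement accuracy that
the state feedback requires. Lemma~\ref{l:local} is a local estimate for the closed loop and
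Lemma~\ref{l:global} a global one.

We first record some properties of \eqref{mon}. Since $\dot\lambda=\Gamma-e^\rho$ and $\Gamma\ge1$,
\begin{equation}\label{lam}
\Gamma-\lambda\le\dot\lambda\le\Gamma,\qquad \dot\rho\ge-\rho .
\end{equation}
Let $\tilde y=y-\eta$ and $U=e^\rho-1+2|\tilde y|^2$. Then
\[
\dot U\le-(e^\rho-1)+\gamma(s)-3\lambda^K|\tilde y|^2+4|\tilde y||\dot y|
\le-U+\gamma(s)+4|\dot y|^2 .
\]
Moreover $\rho\le U$ and $2|\tilde y|^2\le U-\rho$. Together with \eqref{lam} this shows that
\begin{equation}\label{moniss}
(\rho,\tilde y)\ \text{ satisfies an estimate of the form \eqref{iss} with input }(s,\dot y).
\end{equation}

\begin{lemma}\label{l:norm}
Under Assumptions \ref{a:growth} and \ref{a:UO} one can choose $\lambda_0$, $\gamma$, $R$ as in
Theorem~\ref{thm:main}, and a nondecreasing function $\Lambda$ with
$\Lambda(r)\ge\max\{\lambda_0,r\}$ and $\Lambda(1)=\lambda_0$, such that for every input $u$ every
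solution of \eqref{plant}, \eqref{mon} satisfies, on its interval of existence,
\begin{equation}\label{norm}
|x(t)|\le R\Big(\max\Big\{\lambda(t),\ \Lambda(\|d\|),\ N(x(t_\circ))+1-\tfrac12(t-t_\circ)\Big\}\Big).
\end{equation}
\end{lemma}

\begin{proof}
\emph{Normalization.} Replace $W$ with $\phi(W)$, where $\phi\ge0$ is $\mathcal C^1$, increasing and
unbounded, $\phi'\le1$, $\phi'(r)\to0$ as $r\to\infty$, and $\phi$ grows so slowly that the new
function satisfies
\begin{equation}\label{WN}
W\le N^{1/K}.
\end{equation}
This is possible because $N\ge1$ and the original $W$ is bounded on each sublevel set of $N$. Since
$\phi'\to0$ and $N\ge W$, there is a nondecreasing $M\ge0$ such that $W\ge M(\|d\|)$ implies
\begin{equation}\label{large}
\dot W\le c(s)+1,\qquad |f_i|\le2c(s)N^{p_i}.
\end{equation}

\emph{A dissipation inequality.} Consider an interval of time on which
\begin{equation}\label{region}
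W>\lambda+M(\|d\|).
\end{equation}
There \eqref{large} holds and, by \eqref{WN}, $N\ge\lambda^K$. Write $c=c(s)$ and let $C_0$ denote
constants that depend only on $n$ and $p$. We have $|\dot x_{ij}|\le2cN^{j+1}$ for $0\le j<p_i$, so
differentiating $N^{2m}$ gives $|\dot N|\le C_0cN^2$. Define
\[
\zeta_{i0}=\tanh\tilde y_i,\qquad \zeta_{ij}=x_{ij}/N^j\quad(1\le j<p_i).
\]
All these numbers lie in $[-1,1]$. For $1\le j<p_i$ we claim that
\begin{equation}\label{zeta}
|\dot\zeta_{ij}|\le C_0cN,\qquad |\dot\zeta_{i,j-1}-N\zeta_{ij}|\le C_0cN|\zeta_{i,j-1}| .
\end{equation}
The first bound, and the second for $j\ge2$, follow from the identity
$\dot\zeta_{ij}=\dot x_{ij}/N^j-j\zeta_{ij}\dot N/N$. For $j=1$ use
\[
\dot\zeta_{i0}=(1-\zeta_{i0}^2)\big(N\zeta_{i1}-\lambda^K\tilde y_i\big)
\]
together with $\lambda^K\le N$ and the inequality $(1-\tanh^2r)|r|\le|\tanh r|$. From \eqref{zeta},
\begin{equation}\label{cross}
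\frac{d}{dt}\,\frac{\zeta_{i,j-1}\zeta_{ij}}{N}\ \ge\ \zeta_{ij}^2-C_0c\,|\zeta_{i,j-1}| .
\end{equation}
Introduce the weights $w_j=\lambda^{K/2^j}$, so that $w_0=\lambda^K$, $w_j^2=w_{j-1}$ and
$w_j\ge w_{p-1}=\lambda$. Let
\[
P=-4\sum w_j\,\frac{\zeta_{i,j-1}\zeta_{ij}}{N},
\]
where sums run over all $i$ and $1\le j<p_i$. Regard $P$ as a function of $(x,\eta,\lambda)$. Both
$|P|$ and $|\partial P/\partial\lambda|$ are at most $C_0\lambda^{K/2}/N\le C_0/\lambda_0$. We take
$\lambda_0$ so large that both are at most $1/4$. By Young's inequality,
\[
4C_0c\,w_j|\zeta_{i,j-1}|\le\tfrac14w_{j-1}\zeta_{i,j-1}^2+16C_0^2c^2 .
\]
For $j\ge2$ the first term on the right is absorbed by the term $-4w_{j-1}\zeta_{i,j-1}^2$ that
\eqref{cross} contributes to $\dot P$. Using also $|\dot\lambda|\le\lambda+\Gamma$, we obtain
\[
\dot P\le-3\lambda\sum\zeta_{ij}^2+\tfrac14\lambda^K|\tanh\tilde y|^2+C_0c^2+\tfrac14(\lambda+\Gamma).
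\]
By the definition of $N$, and since $\lambda\le N$,
\[
\lambda\sum\zeta_{ij}^2\ \ge\ \lambda\sum\zeta_{ij}^{2m/j}
=\lambda-\lambda\,\frac{1+|y|^{2m}}{N^{2m}}\ \ge\ \lambda-1-s^{2m}.
\]
Hence, with $\Sigma(s)=c(s)+4+C_0c(s)^2+3s^{2m}$, which does not depend on $\lambda_0$ or $\gamma$,
\[
\dot W+\dot P\le\Sigma(s)-3\lambda+\tfrac14\lambda^K|\tanh\tilde y|^2+\tfrac14(\lambda+\Gamma).
\]
Enlarge $\lambda_0$ so that $\lambda_0\ge\max\{\Sigma(1),M(1)+1\}$. Choose $\gamma$ vanishing near
zero and such that $\gamma\ge4\Sigma$ on $[1,\infty)$. Then $\Sigma(s)\le\lambda+\gamma(s)/4$, so
$\dot W+\dot P\le-\lambda+\Gamma/2$. In view of \eqref{lam},
\begin{equation}\label{key}
\frac{d}{dt}(W+P-\lambda)\le-\tfrac12\Gamma\le-\tfrac12\qquad\text{as long as \eqref{region} holds.}
\end{equation}

\emph{Conclusion.} If \eqref{region} holds at time $t$, go back to the last time at which it failed,
or to $t_\circ$ if there is none, and integrate \eqref{key} using $|P|\le1/4$. In all cases,
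\[
W(t,x(t))\le\lambda(t)+1+\max\Big\{M(\|d\|),\ W(t_\circ,x(t_\circ))-\tfrac12(t-t_\circ)\Big\}.
\]
Put $\Lambda(r)=\max\{\lambda_0,\,M(r)+1,\,r\}$ and choose $R$ so that $W\le2l$ implies
$|x|\le R(l)$. Since $W\le N$, \eqref{norm} follows.
\end{proof}

From now on $\lambda_0$, $\gamma$ and $R$ are fixed. Let $\beta$ and $\chi$ be the functions in
\eqref{iss} for the state-feedback loop, and let $\alpha(r)=\beta(4r,0)+2r$.

\begin{lemma}\label{l:margin}
For each $r_*\in(0,1]$ there is a nonincreasing $\delta:[0,\infty)\to(0,1]$ with the following
property. Let $r\ge\max\{r_*,2\chi(\|d\|)\}$. Consider a solution of \eqref{plant} on $[t_1,t_2)$
with $u=k(t,\hat x(t))$, where $|\hat x-x|\le\delta(|x|)$ whenever $|x|\ge r$. Then, on this
interval,
\[
|x(t)|\le\alpha\big(\max\{r,|x(t_1)|\}\big),\qquad\text{and}\qquad
|x(t)|\le\alpha(r)\ \text{ if }t\ge t_1+T,
\]
where $T$ depends only on $r_*$ and on an upper bound for $|x(t_1)|$.
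\end{lemma}

\begin{proof}
Call the numbers $h=2^lr_*$, $l=0,1,\dots$, levels. For each level choose $T_h$ with
$\beta(2h,T_h)\le h/2$. If $\chi(\|d\|)\le h/2$, a solution of the state-feedback loop that starts
in $|x|\le2h$ stays in $|x|\le\beta(2h,0)$ and satisfies $|x|\le h/2$ after time $T_h$. By
regularity and Gronwall's inequality there is $\delta_h\in(0,1]$ such that measurement errors of
size at most $\delta_h$ change this solution by at most $h/2$ during that time. Take $\delta$
nonincreasing with $\delta(h)\le\delta_h$ at every level.

Then, for a level $h\ge r$, a perturbed solution with $h<|x|\le2h$ reaches $|x|\le h$ within time
$T_h$, unless the interval ends first. Until then $|x|\le\beta(2h,0)+h$. Apply this to successive
levels, down to the least level $h_0\ge r$, which satisfies $h_0<2r$. Then apply it with $h=h_0$ to
each later excursion from the ball $|x|\le h_0$.
\end{proof}

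We turn to the differentiator. The scaled errors $\epsilon_{ij}=a^{p_i-1-j}(x_{ij}-z_{ij})$ satisfy
\[
\dot\epsilon=aA\epsilon+\frac{\dot a}{a}A_1\epsilon+A_2\tilde f,\qquad
\tilde f=f(t,x,u,d)-\kappa f(t,\hat x,u,0),
\]
with constant matrices, and all eigenvalues of $A$ equal $-1$. Choose $\Pi\ge I$ with
$A^\top\Pi+\Pi A<0$ and set $\omega=(\epsilon^\top\Pi\epsilon)^{1/2}$. There are constants $c_1>0$
and $c_2\ge1$, depending only on the $p_i$, such that
\begin{equation}\label{om}
|x-z|\le\omega,\qquad
\dot\omega\le-4c_1a\,\omega+c_2\frac{|\dot a|}{a}\,\omega+c_2|\tilde f| .
\end{equation}
Since $|\hat x|\le3R(\lambda)$, there is a continuous nondecreasing function $S(l)\ge l$,
\emph{independent of the choice of $a$}, such that
\begin{equation}\label{S}
\lambda\le l,\quad |d|\le l,\quad |x|\le R(l)\qquad\Longrightarrow\qquad
\Gamma\le S(l),\quad|\tilde f|\le S(l).
\end{equation}
We shall choose $a$ so that, for $\lambda\ge\lambda_0$,
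\begin{equation}\label{a1}
a(\lambda)\ge\max\{a_*,S(\lambda)^2\},\qquad
0\le a'(\lambda)\le\frac{c_1a(\lambda)^2}{2c_2S(\lambda)},
\end{equation}
with $a_*$ given by the next lemma. By \eqref{lam}, this ensures that
\begin{equation}\label{rate}
-\frac{\dot a}{a}\le\frac{c_1a}{2c_2}\ \text{ always},\qquad\quad
\frac{|\dot a|}{a}\le\frac{c_1a}{2c_2}\ \text{ whenever }\Gamma\le S(\lambda).
\end{equation}

\begin{lemma}\label{l:local}
There are $r_1\in(0,1]$ and $a_*\ge1$ with the following property. For any $a$ satisfying \eqref{a1}
there are $\beta_1\in\KL$ and $\chi_1\in\Kinf$ such that, if $\|d\|\le1$, then on every interval
$[t_1,t_2)$ on which $|x|\le r_1$ and $\omega\le1$,
\[
|X(t)|\le\max\{\beta_1(|X(t_1)|,t-t_1),\ \chi_1(\|d\|)\}.
\]
\end{lemma}

\begin{proof}
Take $r_1\le1$ and $V$ from Fact~\ref{f:M}, applied to the state-feedback loop with $d=0$. On the
interval considered $|z|\le2$, hence $\hat x=z$. Also $\Gamma\le S(\lambda)$ by \eqref{S}.
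Regularity, \eqref{om} and \eqref{rate} give a constant $C_1$, independent of $a$, such that
\[
\dot V\le-\alpha_3(|x|)+C_1(\omega+|d|),\qquad
\dot\omega\le-3c_1a_*\omega+C_1\big((1-\kappa)|x|+\omega+|d|\big).
\]
If $\kappa=1$ and $3c_1a_*>C_1$, this is a cascade of two ISS inequalities. If $\kappa=0$, the
$\alpha_i$ are linear and, for large $a_*$, the derivative of $V+\omega/(4C_1)$ is at most
$-|x|/4-\omega+(C_1+1)|d|$. In both cases $(x,\omega)$ satisfies an estimate of the form
\eqref{iss}. Next, $s+|\dot y|$ is bounded by a constant times $|x|+\omega+|d|$, so \eqref{moniss}
extends the estimate to $(x,\omega,\rho,\tilde y)$. Finally, $|z|\le|x|+\omega$, and $\omega$ is a
continuous function of $X$ that vanishes at $X=0$.
\end{proof}

We can now fix $a$. Choose $r_*\in(0,1]$ with $\alpha(r_*)\le r_1$, take $\delta$ from
Lemma~\ref{l:margin}, and put $\Omega_0=c_2S(\lambda_0)/c_1$. In addition to \eqref{a1} we require
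\begin{equation}\label{a2}
\sqrt{a(\lambda)}\ \ge\ \frac{\lambda+\Omega_0}{\delta(R(\lambda))}.
\end{equation}
All the requirements follow from $a\ge J$ and $0\le a'\le a^2/J$, for a sufficiently large smooth
nondecreasing function $J$. These are met by $1/a(\lambda)=\int_\lambda^\infty e^{-l}J(l)^{-1}dl$.

\begin{lemma}\label{l:global}
Let $L\ge\max\{\lambda_0,\|d\|\}$. Suppose that a maximal closed-loop solution satisfies
$|X(t_1)|\le r$ and
\begin{equation}\label{hyp}
|x(t)|\le R\big(\max\{\lambda(t),L\}\big)\qquad\text{for }t\ge t_1 .
\end{equation}
Then it exists for all $t\ge t_1$ and is bounded there by a number that depends only on $(r,L)$.
After a time that depends only on $(r,L)$, it is bounded by a number that depends only on $L$. If
$L=\lambda_0$ and $2\chi(\|d\|)\le r_*$, then after that time also $|x|\le r_1$ and $\omega\le1$.
\end{lemma}

\begin{proof}
\emph{Rescaled time.} Let $\tau(t)=\int_{t_1}^t\Gamma$. As long as $\tau\le\bar\tau$, we have
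$t-t_1\le\bar\tau$ and, by \eqref{lam}, $\lambda\le\lambda(t_1)+\bar\tau$ and $\rho\ge-r$. Then $x$
is bounded by \eqref{hyp}, and $\eta$, $z$ obey linear equations with bounded coefficients and
forcing. So $|X|$ is bounded in terms of $(r,L,\bar\tau)$. In particular, $\tau$ attains every
nonnegative value within the interval of existence.

\emph{The differentiation error.} Define
\[
\Upsilon=\varrho\,\sqrt a\,\omega,\qquad
\varrho=\Big(\frac{a(\lambda_0)}{a(\min\{\lambda,L\})}\Big)^{2c_2}\le1 .
\]
From \eqref{om} and $c_2+\frac12\le2c_2$,
\[
\dot\Upsilon\le\Big(-4c_1a+2c_2\frac{|\dot a|}{a}+\frac{\dot\varrho}{\varrho}\Big)\Upsilon
+c_2\sqrt a\,|\tilde f| .
\]
The last two terms in the parentheses add up to at most $2c_1a$. Indeed, where $\lambda>L$ we have
$\dot\varrho=0$ and, by \eqref{hyp} and \eqref{S}, $\Gamma\le S(\lambda)$; so the second part of
\eqref{rate} applies. Where $\lambda<L$ they add up to $2c_2(|\dot a|-\dot a)/a$, and the first part
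of \eqref{rate} applies. Where $\lambda=L$ both vanish almost everywhere. Furthermore, $\Gamma$ and
$|\tilde f|$ are at most $S(\max\{\lambda,L\})\le S(L)S(\lambda)\le S(L)\sqrt a$. Therefore
$\dot\Upsilon\le-a\,(2c_1\Upsilon-c_2S(L))$, and
\[
\Upsilon\ge c_2S(L)/c_1\quad\Longrightarrow\quad\dot\Upsilon\le-aS(L)\le-\dot\tau .
\]
Let $t_2$ be the time at which $\tau=\Upsilon(t_1)$. Since $\Upsilon(t_1)$ is bounded in terms of
$r$, both $t_2-t_1$ and $\sup_{[t_1,t_2]}|X|$ are bounded in terms of $(r,L)$. For $t\ge t_2$ we
have $\Upsilon\le c_2S(L)/c_1$, whence
\begin{equation}\label{acc}
\omega\le\frac{\Omega}{\sqrt a},\qquad
\Omega:=\Big(\frac{a(L)}{a(\lambda_0)}\Big)^{2c_2}\,\frac{c_2S(L)}{c_1}.
\end{equation}

\emph{The state.} Let $t\ge t_2$ and $L'=\max\{L,\Omega-\Omega_0\}$. If $\lambda\le L'$, then
$|x|\le R(L')$. If $\lambda>L'$, then $|x|\le R(\lambda)$, and \eqref{acc} and \eqref{a2} give
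\[
|z-x|\le\omega\le\delta(R(\lambda))\le\delta(|x|)\le1 .
\]
In this case $|z|\le2R(\lambda)$, so that $\hat x=z$. Hence Lemma~\ref{l:margin} applies from $t_2$
on, with the radius $\max\{R(L')+1,2\chi(L)\}$. It gives a bound on $x$ in terms of $(r,L)$ and,
after a time depending on $(r,L)$, a bound in terms of $L$. Since $|\hat x|\le|z|\le|x|+\Omega$,
bounds of the same two kinds hold for $z$, $u$ and $\dot y$. By \eqref{moniss} they hold for $\rho$
and $\eta$ too. In particular there is no finite escape.

If $L=\lambda_0$, then $\Omega=\Omega_0$ and $L'=\lambda_0<\lambda$ at all times. So $\omega\le1$
for $t\ge t_2$. If also $2\chi(\|d\|)\le r_*$, Lemma~\ref{l:margin} applies with the radius $r_*$
and gives the ultimate bound $|x|\le\alpha(r_*)\le r_1$.
\end{proof}

\noindent{\bf End of the proof of Theorem \ref{thm:main}.}
Fix $r,\bar d>0$ and consider all solutions with $|X(t_\circ)|\le r$ and $\|d\|\le\bar d$. Let
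$N_r=1+\max_{|x|\le r}N(x)$. By Lemma~\ref{l:norm}, \eqref{hyp} holds from $t_\circ$ with
$L=\max\{\Lambda(\bar d),N_r\}$. By Lemma~\ref{l:global} these solutions are complete and have a
finite least common bound $B(r,\bar d)$. The set $\{|x|\le r_1,\ \omega\le1\}$ is a neighborhood of
$X=0$. By Lemma~\ref{l:local} the solutions do not leave it if $r$ and $\bar d$ are small, and
$B(r,r)\to0$ as $r\to0$. So there is $\bar B\in\Kinf$ with
\begin{equation}\label{ugs}
|X(t)|\le\bar B\big(\max\{|X(t_\circ)|,\|d\|\}\big).
\end{equation}

Next, by Lemma~\ref{l:norm}, \eqref{hyp} holds from $t_\circ+2N_r$ with $L=\Lambda(\bar d)$. A second
application of Lemma~\ref{l:global} gives numbers $b(\bar d)$ and $T(r,\bar d)$ such that
\[
|X(t)|\le b(\bar d)\qquad\text{for }t\ge t_\circ+T(r,\bar d).
\]
If $\bar d\le1$ and $2\chi(\bar d)\le r_*$, then $L=\lambda_0$. The last assertion of
Lemma~\ref{l:global}, followed by Lemma~\ref{l:local}, then allows us to take
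$b(\bar d)=\chi_1(\bar d)$. We use only the values $\bar d=2^l$, $l\in\mathbb Z$, and so we may
assume that $b\in\Kinf$.

Given $r,\ep>0$, pick such a value $d_\ep\le r$ with $b(d_\ep)\le\ep$. Let $T$ be the largest of the
finitely many $T(r,2^l)$ with $d_\ep\le2^l\le2r$. For $t\ge t_\circ+T$ and $\|d\|\le r$ we get
$|X(t)|\le\max\{\ep,b(2\|d\|)\}$. For $\|d\|>r$, \eqref{ugs} gives $|X(t)|\le\bar B(\|d\|)$. The
closed loop is ISS by Fact~\ref{f:SW}. \hfill$\square$

\subsection{Case of Lagrangian systems}

We allow for measured actuator states $\xi$, which may be absent:
\begin{equation}\label{EL2}
D(q)\ddot q+C(q,\dot q)\dot q+g(q)=Q(q,\xi,u)+d,\qquad\dot\xi=h(q,\xi,u).
\end{equation}
The data are smooth, $D=D^\top>0$, $C$ is linear in $\dot q$, and $\dot D-2C$ is skew-symmetric.
This model includes \eqref{EL} and the systems with a chain of integrators studied in \cite{Loria}.

\begin{corollary}\label{cor:EL}
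Let $(q_d,\xi_d,u_d)$ be a solution of \eqref{EL2} with $d=0$ such that $q_d$, $\dot q_d$, $\xi_d$
and $u_d$ are continuous and bounded. The tracking error system, with input $u-u_d$, can be made ISS
by a regular dynamic feedback of $y=(q-q_d,\xi-\xi_d)$ if and only if it can be made ISS by a
regular dynamic state feedback. The same equivalence holds for UGAS when $d$ is absent. If the state
feedback is also uniformly locally exponentially stabilizing, one may take $\kappa=0$.
\end{corollary}

\begin{proof}
Necessity is clear. For sufficiency, adjoin the state $w$ of the given feedback to $\xi$ and regard
$\dot w$ as an additional input. The feedback becomes static, so Assumption~\ref{a:sf} holds. The
error system has the form \eqref{plant}, with $p_i=2$ for the positions and $p_i=1$ otherwise. It is
regular because the reference is bounded. Assumption~\ref{a:growth} holds because
$C(q,\dot q)\dot q$ is quadratic in $\dot q$.

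Let $E=\frac12\dot q^\top D(q)\dot q$ and $W=\ln(1+E+|y|^2)$. A bound on $W$ bounds $q$ and then
$\dot q$, so $W$ tends to infinity with $|x|$, uniformly in $t$. By skew-symmetry,
$\dot E=\dot q^\top(Q+d-g)$. Moreover, $|\dot q|$ is at most $\sqrt E$ times a continuous function
of $|y|$. Hence $\dot W$ is at most $1+|d|$ times a continuous function of $s$, which gives
Assumption~\ref{a:UO}. Apply Theorem~\ref{thm:main}.
\end{proof}

\subsection{Case of actuator disturbances}

When the disturbance acts through the input, the hypotheses become necessary.

\begin{corollary}\label{cor:iff}
Consider the smooth time-invariant system $y_i^{(p_i)}=f_i(x)+b_i(x)(u+d)$, $i=1,\dots,n$, with
$f(0)=0$, $|f_i|\le c(|y|)N^{p_i}$ and $|b_i|\le c(|y|)N^{p_i-1}$. The following are equivalent,
all feedbacks being smooth, time-invariant and zero at the origin.
\begin{enumerate}
\item[(i)] Some dynamic output feedback makes the closed loop ISS.
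\item[(ii)] The system is unboundedness observable, and some dynamic state feedback makes the origin
globally asymptotically stable for $d=0$.
\end{enumerate}
\end{corollary}

\begin{proof}
Assume (ii) and adjoin the state of the feedback to the output, as above. The extended system is
control-affine and unboundedness observable, and it satisfies Assumption~\ref{a:growth}.
Facts~\ref{f:AS} and~\ref{f:S} give Assumptions~\ref{a:UO} and~\ref{a:sf}. Then
Theorem~\ref{thm:main} gives (i).

Assume (i), with a controller \eqref{gen}. This controller is in particular a stabilizing dynamic
state feedback. Suppose that a solution of the plant escapes at a finite time $T$, under a bounded
total input $v$ and with bounded output. Drive the controller with this output, starting from $w=0$
at time $T-\ep$. For small $\ep$ we have $|w|\le1$ up to time $T$. Then $d=v-H(w,y)$ is bounded, and
with this disturbance the closed loop escapes at time $T$. This contradicts (i).
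\end{proof}

\section{Systems with supercritical growth}\label{sec:super}

For the system
\begin{equation}\label{bad}
y^{(p)}=f\big(y^{(p-1)}\big)+u,\qquad y,u\in\mR^2,\quad p\ge2,
\end{equation}
with $f$ smooth and $f(0)=0$, Assumption~\ref{a:growth} reads $|f(v)|=O(|v|^{p/(p-1)})$ as
$|v|\to\infty$. Cancelling $f$ gives a globally exponentially stabilizing state feedback. If
\eqref{bad} is forward complete, it is also unboundedness observable. So the systems in the next
theorem satisfy every hypothesis of Theorem~\ref{thm:main} except the growth bound.

\begin{theorem}\label{thm:sharp}
Let $p\ge2$ and let $\varphi:[0,\infty)\to(0,\infty)$ be nondecreasing, with
$\varphi(\nu)/\nu^{p/(p-1)}\to\infty$ as $\nu\to\infty$.
\begin{enumerate}
\item[(a)] There is a smooth $f$, vanishing near zero and with $|f(v)|\le\varphi(|v|)$, such that
\eqref{bad} is forward complete and has the following property. If a continuous time-invariant
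dynamic output feedback makes the origin locally asymptotically stable, the closed loop has periodic
solutions with $|y^{(p-1)}|$ arbitrarily large. In particular, no such feedback is globally
stabilizing.
\item[(b)] If $p=2$, there is also a smooth $f$, vanishing near zero and with
$|f(v)|\le\varphi(|v|)$, such that \eqref{bad} is forward complete and no regular dynamic output
feedback, time-varying or not, makes the origin UGAS.
\end{enumerate}
\end{theorem}

In both constructions the output turns on a circle whose radius shrinks as the speed grows. We
identify $\mR^2$ with $\mathbb C$, write $v=y^{(p-1)}=\nu e^{\ii\theta}$, and use the guiding-center
coordinates familiar from the motion of a charge in a magnetic field.

\subsection{Case of time-invariant controllers}

\begin{proof}[Proof of Theorem \ref{thm:sharp}(a)]
Let $\phi:\mR\to[0,1]$ be smooth, supported in $(-\frac12,\frac12)$ and equal to one on
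$[-\frac14,\frac14]$. For integers $l\ge1$ put $B_l=\varphi(l-1)/(2l+2)$, and define
\[
f(v)=\sum_{l\ge l_0}\phi(\nu-l)\Big(\ii B_l\,v-(\nu-l)e^{\ii\theta}\Big).
\]
For large $l_0$ we have $|f(v)|\le\varphi(\nu)$. Since $\dot\nu\le1+|u|$, the system is forward
complete. The hypothesis on $\varphi$ gives
\begin{equation}\label{Bl}
B_l\to\infty,\qquad l/B_l^{\,p-1}\to0 .
\end{equation}

Let $\dot w=F(w,y)$, $u=H(w,y)$ be continuous and locally stabilizing. Near the origin the
closed-loop vector field is $(\dot y,\dots,y^{(p-1)},H,F)$. By Fact~\ref{f:K}, the map
$(w,y)\mapsto(H,F)$ has an isolated zero of index $\pm1$ at the origin.

Put $\varsigma=\nu-l$ and $Y_j=y^{(j)}-(\ii B_l)^{j+1-p}\,v$, so that $Y_{p-1}=0$. For
$|\varsigma|\le\frac14$ and $0\le j\le p-2$,
\[
\dot\varsigma=-\varsigma+\re(ue^{-\ii\theta}),\qquad
\dot\theta=B_l+\frac{\im(ue^{-\ii\theta})}{\nu},\qquad
\dot Y_j=Y_{j+1}-(\ii B_l)^{j+1-p}\big(u-\varsigma e^{\ii\theta}\big).
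\]
Let $Z=(\varsigma,Y_0,\dots,Y_{p-2},w)$ range over the closure of a ball $\mathcal O$ centered at
zero, of radius at most $\frac14$. By \eqref{Bl}, $y-Y_0\to0$ and $\dot\theta/B_l\to1$ uniformly as
$l\to\infty$. For large $l$ we may therefore take $\theta$ as the independent variable:
\begin{equation}\label{avg}
\frac{dZ}{d\theta}=B_l^{-1}\Delta_l\,\Phi_l(\theta,Z).
\end{equation}
Here the invertible matrix $\Delta_l$ multiplies the row of $Y_{p-2}$ by $\ii/B_l$ and leaves the
other rows unchanged. The maps $\Phi_l$ are continuous and $2\pi$-periodic in $\theta$. They
converge uniformly to
\[
\Phi=\Big(-\varsigma+\re(He^{-\ii\theta}),\ Y_1,\dots,Y_{p-2},\ H-\varsigma e^{\ii\theta},\ F\Big),
\]
where $F$ and $H$ are evaluated at $(w,Y_0)$. The mean of $\Phi$ over $\theta$ is
$\bar\Phi=(-\varsigma,Y_1,\dots,Y_{p-2},H,F)$. Fix $\mathcal O$ so small that the origin is the only
zero of $\bar\Phi$ in $\overline{\mathcal O}$. The degree of $\bar\Phi$ on $\mathcal O$ is then
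$\pm1$. For large $l$, the mean of the right-hand side of \eqref{avg} also has no zero on
$\partial\mathcal O$ and has degree $\pm1$.

Now multiply the right-hand side of \eqref{avg} by $\sigma\in(0,1)$, and consider a $2\pi$-periodic
solution in $\overline{\mathcal O}$. It varies by $O(1/B_l)$ over a period and satisfies
$\int_0^{2\pi}\Phi_l(\theta,Z(\theta))\,d\theta=0$. Hence $\bar\Phi(Z(\theta))\to0$ as
$l\to\infty$, uniformly in $\theta$, $\sigma$ and the solution. For large $l$ such a solution cannot
meet $\partial\mathcal O$. By Fact~\ref{f:Maw}, \eqref{avg} has a $2\pi$-periodic solution in
$\overline{\mathcal O}$ for every large $l$. Since $\dot\theta>0$, it is a periodic solution of the
closed loop, and along it $|\nu-l|\le\frac14$.
\end{proof}

\subsection{Case of time-varying controllers}

\begin{proof}[Proof of Theorem \ref{thm:sharp}(b)]
Here $p=2$. For large $\nu$, choose a smooth nonincreasing function $\varrho(\nu)\to0$ with
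$\varrho\ge2\nu^2/\varphi$. Then choose a smooth function $\Theta(\nu)\to\infty$ with
$1/(2\nu^2)\le\Theta'\le1/2$, growing so slowly that $\varrho\le e^{-\Theta^2}$. This is possible
because $1/\nu^2$ is integrable at infinity. For large $\nu$ put
\[
f(v)=\Big(\frac1{\Theta'(\nu)}+\frac{\ii\,\nu^2}{\varrho(\nu)}\Big)e^{\ii\theta},
\]
so that $|f|\le2\nu^2+\varphi/2\le\varphi$, and extend $f$ to smaller $\nu$ with a smooth cutoff.
With $Y=y+\ii\varrho\,e^{\ii\theta}$ we have, for large $\nu$,
\begin{equation}\label{spiral}
\dot\Theta=1+\Theta'\re(ue^{-\ii\theta}),\qquad
\dot Y=\Big(\ii\dot\varrho-\frac{\varrho}{\nu}\im(ue^{-\ii\theta})\Big)e^{\ii\theta}.
\end{equation}
The first equation shows that the system is forward complete.

Given a regular controller \eqref{gen}, take $\ep,L>0$ such that $|H|\le1$ and $|F|\le L(|w|+|y|)$
whenever $|w|,|y|\le\ep$. Let $\Theta_2>\Theta_1\ge1$ be large. Solve the closed loop
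\emph{backward} from the time $2\Theta_2$ and a state with $\Theta=\Theta_2$, $Y=0$ and $w=0$. As
long as $|w|,|y|\le\ep$ and $\Theta\ge\Theta_1$, \eqref{spiral} gives $\dot\Theta\ge\frac12$ and
$|\dot Y|\le-\dot\varrho+\varrho$. With $\Theta$ as the independent variable, integration and
Gronwall's inequality yield
\[
|y|\le2\varrho+2\int_\Theta^\infty e^{-\sigma^2}d\sigma\le3e^{-\Theta^2},\qquad
|w|\le6L\int_\Theta^\infty e^{2L\sigma-\sigma^2}d\sigma .
\]
Fix $\Theta_1$, independently of $\Theta_2$, so that both bounds are less than $\ep$ for
$\Theta\ge\Theta_1$. The solution then extends backward to $\Theta=\Theta_1$, which it reaches at
some time $t_\circ\ge0$. Thus solutions that start in the fixed compact set
$\{\Theta=\Theta_1,\ |y|\le\ep,\ |w|\le\ep\}$ attain arbitrarily large speeds. This rules out UGAS.
\end{proof}

\section{Discussion and open problems}\label{sec:disc}

In \cite{Loria} the skew-symmetry of $\dot D-2C$ is singled out as the reason why Lagrangian systems
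avoid the obstruction of \cite{MPD}. Our results separate two features of these systems.
Skew-symmetry serves only to give unboundedness observability. The quadratic form of the Coriolis
forces has a different role: it prevents a fast motion from being confined to a tiny set of
positions, where a filter would hardly notice it. By Theorems~\ref{thm:main} and~\ref{thm:sharp},
all stabilizable, unboundedness-observable systems $\ddot y=f(y,\dot y,u)$, with $f$ regular and
$|f|\le c(s)(1+|\dot y|^{\mu})$, are globally stabilizable by output feedback if and only if
$\mu\le2$. Here feedbacks are regular and stability means UGAS.

One may ask whether the variable gain can be dispensed with. For input-to-state stability it cannot.

\begin{proposition}\label{p:geo}
Let $G=I$ in \eqref{EL} and suppose that the metric $D$ has a closed geodesic in $\mR^n$. Consider a
position feedback which, from a fixed initial state, maps uniformly bounded families of position
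signals to uniformly bounded families of inputs. Then the tracking error with respect to a reference
with bounded position and velocity is not ISS.
\end{proposition}

\begin{proof}
Let $q_*$ be the geodesic. For every $\nu>0$, $q(t)=q_*(\nu t)$ solves the closed loop with
$d=g(q)-u$. This disturbance is bounded independently of $\nu$, whereas
$|\dot q(t)|\ge\nu\min|q_*'|$ for all $t$.
\end{proof}

The proposition applies to any fixed stable linear filter followed by a continuous law that depends
on time through bounded reference signals. This includes the relative-degree-two controller of
\cite{Loria}. Closed geodesics are compatible with the standard bounds on $D$ and $C$. For instance,
take $n=2$ and $D=\mu(|q|)I$, where $\mu>0$ is smooth, equals $|q|^{-2}$ near the unit circle, and
is constant near zero and near infinity. The unit circle is then a geodesic. The same motions, with
$u=g(q)$ and $d=0$, show that this plant is not input-output-to-state stable.

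Several questions remain open. Theorem~\ref{thm:main} is an existence result. The function $a$
depends on the robustness margin of the state feedback and may grow very fast, so it would be useful
to know when polynomial growth suffices. Measurement noise is not treated. The functions $W+P$, $U$
and $\Upsilon$ have not been assembled into one explicit strict Lyapunov function, which is another
of the problems raised in \cite{Loria}. Finally, the counterexamples have two outputs, and for $p>2$
they concern time-invariant controllers only.

\section{Conclusions}\label{sec:concl}

For unboundedness-observable systems \eqref{plant} of critical growth, uniform global asymptotic
stability and input-to-state stability pass from any regular state feedback to an output feedback.
The link is a norm estimator made of one approximate differentiator and one scalar state. Lagrangian
systems belong to this class whatever their actuation. For them, global tracking of a bounded
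feasible motion by regular feedback is therefore possible from positions exactly when it is possible
from the full state. The principle fails at every growth rate that dominates the critical one, even
in the absence of finite escape.

\end{document}
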